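\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{claim}[lemma]{Claim}

\title{Learning Decision Lists with Less Memory than One Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision list with $k$ rules over $n$ attributes has a description of $O(k\log n)$ bits.
When the distribution of the examples is unknown, however, no sublinear memory bound was known for learning lists of superlogarithmic length from polynomially many examples.
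We show that for every $\delta>0$ they can be learned with $n^{\delta}$ bits of memory and $\poly(n)$ examples, under every distribution.
This holds for all lengths up to $2^{(\log n)^{c}}$, where $c=c(\delta)>0$, and in particular for every polylogarithmic length.
The algorithm works for lists over an arbitrary set of features.
It is improper, and this cannot be avoided: a proper learner needs superlinear memory or superpolynomially many examples.
\end{abstract}

\section{Introduction}
A learner that reads a stream of high-dimensional examples may be unable to keep even one of them, although the rule it is looking for is short.
Moshkovitz and Tishby \cite{MT17} proposed to cope with this by keeping only a few well-chosen bits from each example.
They gave a general algorithm of this kind for a \emph{known} distribution, applied it to decision lists, and asked for an extension to an \emph{unknown} distribution.

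The known distribution is essential to their method, and to the other general methods for saving memory \cite{SVW16,GLM20}.
These methods measure a statistic and discard the hypotheses that predict a different value.
Without the distribution, a hypothesis does not predict a value.
For decision lists with $k$ rules over $n$ attributes this leaves a wide gap.
With polynomially many examples, $O(k\log^2 n)$ bits suffice when the distribution is known \cite{Kearns98,SVW16}.
When it is unknown and $k=\omega(\log n)$, we know of no earlier algorithm that uses $o(n)$ bits.

In this paper we bring the memory down to $n^\delta$, for any constant $\delta>0$, while keeping the number of examples polynomial.
Table~\ref{tab} compares the bounds.
As usual in this area, we count bits of memory and examples, and do not bound the computation between examples.

\begin{table}[h]
\centering
\begin{tabular}{lll}
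\toprule
Method & Bits of memory & Examples\\
\midrule
Try every list & $O(k\log n)$ & $n^{O(k)}$\\
Store a sample \cite{Rivest87} & $\tilde O(n^2)$ & $\tilde O(n)$\\
Keep a level for every rule \cite{HSW90,Blum98} & $O(n\log k)$ & $\poly(n)$\\
Boosting over literals & $2^{O(k)}\log n$ & $2^{O(k)}\poly(n)$\\
Boosting over monomials, using \cite{KS06} & $2^{\tilde O(k^{1/3})}\log n$ & $n^{\tilde O(k^{1/3})}$\\
\midrule
This paper, for any fixed $r$ & $\tilde O(n^{1/r})\cdot 2^{\mathrm{polylog}\,k}$ & $\tilde O(n^{r+2})\cdot 2^{\mathrm{polylog}\,k}$\\
\bottomrule
\end{tabular}
\caption{Learning decision lists with $k$ rules to constant error under an unknown distribution. The degree of the polylogarithm in the last row is $r+3$.}
\label{tab}
\end{table}

\subsection{The Algorithm: a few Examples}
The algorithm takes a set of Boolean features and assumes nothing about how they depend on one another. It therefore covers several classes.

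\textbf{Decision Lists.}
The features are the literals. The first literal of the list that an example satisfies determines its label.

\textbf{Lists of Conjunctions.}
The features are the conjunctions of a bounded number of literals, as in Rivest's original class \cite{Rivest87}.

\textbf{Decision Trees of Bounded Rank.}
These trees may be very deep, but they can be rewritten as lists of conjunctions.

\subsection{Intuition for the Algorithm}
By boosting, it is enough to find one simple set of noticeable probability on which the label is biased.
We look for a set that lies inside the condition of one rule and nearly misses the conditions of all earlier rules.
We cannot afford to guess the earlier rules, as each guess must be checked on fresh examples.

Instead, the learner stores the names of about $n^{1/r}$ random features.
For any feature $u$ it can build from them a \emph{cover} of $u$: a set that is not much larger than $u$ and contains whatever part of $u$ the stored features can locate.
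Consider a prefix of the target list whose conditions all have small probability. There are two cases.

If the covers contain nearly all of these conditions, we can cut the covers out of the domain. This removes the prefix at a small cost in probability.
The set that remains depends on the unknown rules, but it is a small circuit over the stored features.
All such circuits can be examined on a single stored batch of short records.

Otherwise, some condition $u$ has a substantial uncovered part.
Features that concentrate on this part are rare, since a stored one would have been used in the cover.
The learner guesses the single feature $u$, and the pool of relevant features shrinks by a factor of $n^{1/r}$.
This can happen at most $r$ times, so only $r$ features are ever guessed.

The two cases interfere with each other.
The learner must shrink the pool without knowing what has been cut out, so a cover has to work inside \emph{every} small circuit at once.
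As a result, each cut multiplies the size of the circuits.
A binary search along the list keeps the number of cuts between two guesses at $O(\log^2k)$.

\subsection{Informal Summary of the Results}
\begin{enumerate}
\item We give a distribution-free algorithm for lists of $k$ rules over any $N$ features. It uses about $N^{1/r}$ bits and $N^{r+2}$ examples, up to a factor quasi-polynomial in $k$ (Theorem~\ref{thm:main}).
\item Consequently, decision lists, lists of conjunctions and trees of bounded rank, of size up to $2^{(\log n)^c}$, are learnable with $n^\delta$ bits and polynomially many examples (Corollaries~\ref{cor:dl} and~\ref{cor:tree}).
\item No proper learner has this guarantee, even for lists of logarithmic length (Theorem~\ref{thm:proper}). This follows by a short reduction from the known lower bound for sparse parities.
\end{enumerate}

\subsection{Paper Outline}
Section~\ref{sec:related} reviews earlier work.
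Section~\ref{sec:alg} describes the algorithm.
Section~\ref{sec:isolate} states the combinatorial lemma behind it and the main theorem.
Section~\ref{sec:examples} treats the specific classes and proper learning.
The remaining proofs are in the Appendix.

\section{Related Work}\label{sec:related}
Steinhardt, Valiant and Wager \cite{SVW16} showed that, under a known distribution, statistical query algorithms can be simulated with little memory.
Gonen, Lovett and Moshkovitz \cite{GLM20} used this to characterize bounded-memory learning in a range of parameters, again under a known distribution.
On the negative side, Raz \cite{Raz16} proved that parities need quadratic memory or exponentially many examples.
Sparse parities can need superlinear memory despite their short descriptions \cite{KRT17,GRT18}.
Brown, Bun and Smith \cite{BBS22} proved memory lower bounds for natural sparse classifiers when the number of examples is close to the minimum.

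Short decision lists have mainly been studied with the goal of saving examples, following a question of Blum \cite{Blum92a}.
Winnow makes $2^{O(k)}\log n$ mistakes \cite{Littlestone88}.
Better bounds are known for lists with few alternations \cite{DH94,NE02} and for unconcentrated distributions \cite{LS06}.
For general lists, Klivans and Servedio \cite{KS06} and Servedio, Tan and Thaler \cite{STT12} constructed polynomial threshold representations of low degree and low weight.
Boosting turns a representation of degree $d$ and weight $W$ into a learner with $\poly(W,d)\log n$ bits and $\poly(W)n^{O(d)}$ examples.
Beigel \cite{Beigel94} showed that some lists require $W=2^{\Omega(k/d^2)}$.
With polynomially many examples, this route therefore stops at $k=O(\log n)$.
Our algorithm does not use a fixed representation. The sets that it examines depend on the distribution.

Three of our tools are borrowed.
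The local search that builds a cover is a one-sided form of the potential argument used for weak regularity and multicalibration \cite{FK99,TTV09,HKRR18}.
Shrinking a pool to the features that violate a solution computed from a random sample is the $\epsilon$-net technique of \cite{HW87,Clarkson95}.
The final step is boosting by filtering \cite{Schapire90,Freund95,DW00}.
The new ingredients are Lemma~\ref{lem:stage} and the way covers are used to avoid guessing the earlier rules.

\section{A Distribution-Free Bounded Memory Algorithm}\label{sec:alg}
Let $\cF$ be a set of $N$ Boolean features on a finite domain $\cX$.
We identify a feature with the set on which it is true, and assume that $\cX\in\cF$.
A \emph{$k$-list} is a sequence $(u_1,y_1),\dots,(u_k,y_k)$ with $u_i\in\cF$, $y_i\in\{-1,1\}$ and $u_k=\cX$.
It computes $f(x)=y_i$ for the first $i$ with $x\in u_i$.
We assume $2\le k\le N$.

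The learner knows $\cF$ and $k$.
It receives independent examples $(x,f(x))$, where $x$ is drawn from an unknown distribution $D$.
It uses $b$ bits of memory if its state between examples fits in $b$ bits.
The next state may be any randomized function of the current state and example, and the final state determines the hypothesis.
This is the branching program model of \cite{Raz16,MT17}.
The learner \emph{has error $\epsilon$} if, for every $D$ and every $k$-list $f$, with probability at least $0.9$ its hypothesis differs from $f$ on a set of probability at most $\epsilon$.

This section describes a weak learner.
Its goal is to find, with probability at least $1-\zeta$, a function $\pm\one_Z$ that correlates with $f$.

\textbf{Circuits.}
For $R\subseteq\cF$, a circuit over $R$ is a sequence of nodes. Each node is a constant, a feature in $R$, or a binary Boolean operation applied to earlier nodes.
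Let $\cC(R,s)$ be the family of sets computed by circuits over $R$ with at most $s$ nodes.
Then $|\cC(\cF,s)|\le(N+16s^2+2)^s$.

\textbf{Parameters.}
Logarithms are in base $2$.
Fix an integer $r\ge1$, and put $h=\lceil\log k\rceil$ and $J=3h^2+1$.
Define, for $t=r,\dots,1$,
\[
\eta_r=\frac1{4k},\qquad \sigma_t=\frac{\eta_t}{3},\qquad \tau_t=\sigma_t^2,\qquad \eta_{t-1}=\sigma_t^{3h+3}.
\]
The precision and the circuit sizes are
\[
\kappa=\eta_0\eta_1\cdots\eta_{r-1},\qquad s_j=\lceil 40k/\kappa\rceil^{\,j},\qquad s=s_{rJ}.
\]
The remaining parameters control the sampling:
\[
\Gamma=\Big\lceil(2NJ)^r\ln\frac2\zeta\Big\rceil,\quad
\beta=\frac{\zeta}{8rkJN\Gamma},\quad
\phi=\frac{N^{-1/r}}8,\quad
q=\Big\lceil\frac1\phi\ln\frac{N|\cC(\cF,s)|}{\beta}\Big\rceil .
\]

\textbf{Snapshots.}
A \emph{snapshot} on $R\subseteq\cF$ draws $m_0=\lceil128\kappa^{-2}\ln(4|\cC(\cF,s)|/\beta)\rceil$ fresh examples.
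For each one it records only the label and the values of the features in $R$.
We write $\hat D$ and $\hat\E$ for the resulting empirical probabilities and expectations.
The snapshot is \emph{accurate} if
\[
|\hat D(Z)-D(Z)|\le\kappa/8\quad\text{and}\quad|\hat\E[f\one_Z]-\E[f\one_Z]|\le\kappa/8\qquad\text{for all }Z\in\cC(R,s).
\]
By Hoeffding's inequality this holds with probability at least $1-\beta$.
Only one snapshot is held at a time.

\textbf{Stages and levels.}
An attempt of the weak learner has $r$ stages. Stage $t$ consists of the levels $(t-1)J+1,\dots,tJ$.
Each level $j$ adds a set $R_j$ of features to memory.
The first $J-1$ levels of a stage are \emph{sampling levels}, and each adds $q$ random features.
The last level adds one guessed feature.
Put
\[
K_j=R_1\cup\dots\cup R_j,\qquad \cC_j=\cC(K_j,s_j).
\]
These families increase with $j$, and $\cX\in\cC_0$.
For a sampling level $j$ of stage $t$, features $u,v$ and a set $A$, define
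\begin{equation}\label{eq:gain}
\gain_j(u,A,v)=\max_{Z\in\cC_{j-1}}\Big[D\big((Z\cap v\cap u)\setminus A\big)-\tau_t\,D(Z\cap v)\Big].
\end{equation}
The gain is large when, inside some small circuit, $v$ concentrates on the part of $u$ that $A$ misses.

\textbf{Subroutines.}
The algorithm uses three subroutines. All searches over circuits are exhaustive.
\begin{itemize}
\item \textbf{Cover$(u,j)$}, for a sampling level $j$ of stage $t$.
Take a snapshot on $K_j\cup\{u\}$ and let $\Psi(A)=\hat D(A\cap u)-\tau_t\hat D(A)$.
Start with $A=\emptyset$.
A move replaces $A$ by $A\setminus Z$ or by $A\cup(Z\cap v)$, where $Z\in\cC_{j-1}$ and $v\in R_j$.
While some move increases $\Psi$ by more than $\kappa/2$, make it.
Return $A$.

\item \textbf{Test$_t(v)$}.
Let $(u,j,A)$ be the triple saved in stage $t$.
Take a snapshot on $K_j\cup\{u,v\}$ and evaluate (\ref{eq:gain}) with $\hat D$ in place of $D$.
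Accept if the value exceeds $3\kappa/2$.

\item \textbf{Draw$_t$}.
Pick $v\in\cF$ uniformly and run Test$_1(v),\dots,$ Test$_{t-1}(v)$.
If all accept, return $v$. Otherwise try again.
After $\lceil2N\ln(q/\beta)\rceil$ unsuccessful trials, abandon the current attempt.
\end{itemize}

\begin{algorithm}[h]
\caption{Weak learner}\label{alg:weak}
\begin{algorithmic}[1]
\FOR{$\Gamma$ independent attempts, each starting with no stored features}
\FOR{$t=1$ to $r$}
\FOR{each sampling level $j$ of stage $t$}
\STATE $R_j:=$ the features returned by $q$ calls to Draw$_t$
\ENDFOR
\STATE guess $u\in\cF$ and a sampling level $j$ of stage $t$, uniformly \label{line:guess}
\STATE $A:=$ Cover$(u,j)$; save $(u,j,A)$; $R_{tJ}:=\{u\}$
\STATE take a snapshot on $K_{tJ}$ \label{line:final}
\IF{some $Z\in\cC_{tJ}$ and $y\in\{-1,1\}$ have $y\,\hat\E[f\one_Z]\ge3\kappa/8$}
\RETURN $y\one_Z$
\ENDIF
\ENDFOR
\ENDFOR
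\end{algorithmic}
\end{algorithm}

The pool of features that pass the tests is never written down. It is specified by at most $r$ triples, and Draw$_t$ samples from it.

\section{Isolating a Rule}\label{sec:isolate}
We measure progress by sets on which only some of the rules still matter.

\begin{definition}[focus]
Let $Y\subseteq\cX$, let $S\subseteq\{1,\dots,k\}$ be nonempty, and let $e=\max S$.
The pair $(Y,S)$ is an \emph{$\eta$-focus} if $Y\subseteq u_e$ and $D(Y\cap u_i)\le\eta D(Y)$ for every $i<e$ with $i\notin S$.
\end{definition}

The pair $(\cX,\{1,\dots,k\})$ is an $\eta$-focus for every $\eta$.
At the other extreme, suppose that $S=\{e\}$ and $\eta\le1/(4k)$.
Then rule $e$ decides the label on at least three quarters of $Y$, so
\begin{equation}\label{eq:bias}
y_e\,\E[f\one_Y]\ge D(Y)/2.
\end{equation}

\begin{definition}[cover]
Let $j$ be a sampling level of stage $t$. A \emph{level-$j$ cover} of a feature $u$ is a set $A$, computed by a circuit over $K_j$ with at most $s_j/(4k)$ nodes, such that
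\begin{itemize}
\item[\textup{(C1)}] $\tau_tD(Z\cap A)\le D(Z\cap u)+\kappa$ for every $Z\in\cC_{j-1}$, and
\item[\textup{(C2)}] $\gain_j(u,A,v)\le\kappa$ for every $v\in R_j$.
\end{itemize}
\end{definition}

Condition (C1) says that cutting out $A$ is cheap wherever $u$ is small. Condition (C2) will imply that few features have a large gain.

\begin{claim}\label{clm:cover}
The output of \textup{Cover}$(u,j)$ always has at most $s_j/(4k)$ nodes. If its snapshot is accurate, the output is a level-$j$ cover of $u$.
\end{claim}

The next lemma is the core of the analysis.
After one more feature is stored, any focus can be refined so that all of its remaining rules, except the last, have a large gain.

\begin{lemma}\label{lem:stage}
Let $(Y,S)$ be an $\eta_{t-1}$-focus with $Y\in\cC_{(t-1)J}$ and $\eta_{t-1}D(Y)\ge\kappa$.
For every $i\in S$ and every sampling level $j$ of stage $t$, let $A_{i,j}$ be a level-$j$ cover of $u_i$.
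Then there are $i\in S$, a sampling level $j$ of stage $t$, and an $\eta_t$-focus $(Y',S')$ such that
\begin{enumerate}
\item $S'\subseteq S$ and $\max S'=i$;
\item $Y'\in\cC(K_{tJ-1}\cup\{u_i\},s_{tJ})$ and $D(Y')\ge\eta_{t-1}D(Y)$;
\item $\gain_j(u_i,A_{i,j},u_l)>2\kappa$ for every $l\in S'\setminus\{i\}$.
\end{enumerate}
\end{lemma}

The learner does not know $Y$ or $Y'$. It only has to guess $u_i$ and $j$.
The lemma shows that Algorithm~\ref{alg:weak} is a weak learner, and boosting then gives the main theorem.

\begin{theorem}\label{thm:main}
Let $r\ge1$, $2\le k\le N$ and $0<\epsilon<1/2$, and put $L=2^{\,r(12\lceil\log k\rceil)^{r+3}}$.
For any set of $N$ features, $k$-lists can be learned with error $\epsilon$, under an unknown distribution, using
\[
N^{1/r}L^{O(1)}\log^2\frac N\epsilon\ \text{ bits of memory}
\qquad\text{and}\qquad
\frac{N^{r+2}L^{O(1)}}{\epsilon}\log^{O(1)}\frac N\epsilon\ \text{ examples.}
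\]
The implied constants are absolute.
\end{theorem}

\section{Learnable Classes: Examples}\label{sec:examples}
In this section $\cX=\{0,1\}^n$.

\subsection{Decision Lists}
\begin{corollary}\label{cor:dl}
For every $\delta>0$ there is $c>0$ such that decision lists with at most $2^{(\log n)^c}$ rules can be learned under an unknown distribution, with any error $\epsilon\ge1/\poly(n)$, using $O(n^\delta)$ bits of memory and $\poly(n)$ examples.
\end{corollary}
\begin{proof}
The literals and the constant feature give $N=2n+1$.
Take $r=\lceil2/\delta\rceil$ and $c=1/(r+4)$.
Then $\log L=O\big((\log n)^{(r+3)/(r+4)}\big)$, so $L=n^{o(1)}$. Apply Theorem~\ref{thm:main}.
\end{proof}

For lists of polylogarithmic length, $L=n^{o(1)}$ even when $r$ grows, as long as $r\le\sqrt{\log\log n}$.
Hence $n^{o(1)}$ bits suffice with any superpolynomial number of examples.

\subsection{Lists of Conjunctions and Trees of Bounded Rank}
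A leaf has rank $0$.
A tree whose two subtrees have ranks $a$ and $a'$ has rank $a+1$ if $a=a'$, and rank $\max(a,a')$ otherwise.

\begin{corollary}\label{cor:tree}
Fix $d\ge 1$. With $c$ depending on $\delta$ and $d$, Corollary~\ref{cor:dl} also holds for lists whose conditions are conjunctions of at most $d$ literals, and for decision trees of rank at most $d$ with at most $2^{(\log n)^c}$ leaves.
\end{corollary}
\begin{proof}
There are $N\le(2n+1)^d$ such conjunctions. Take $r=\lceil2d/\delta\rceil$ and $c=1/(r+4)$.
A tree of rank at most $d$ with $k$ leaves is computed by a list of at most $k$ such conjunctions \cite{Blum92b}.
\end{proof}

\subsection{Proper Learning}
The algorithm of \cite{MT17} is proper, whereas ours returns a majority vote of small circuits.
Under a known distribution the difference is immaterial: the final hypothesis can be replaced by the nearest member of the class, which at most doubles the error.
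Under an unknown distribution it changes what can be learned.

\begin{theorem}\label{thm:proper}
Let $k=\lfloor\log n\rfloor+1$ and $\epsilon=1/(4n)$.
Suppose that an algorithm learns $k$-lists of literals with error $\epsilon$ under an unknown distribution, and always outputs such a list.
Then it uses $\Omega(n\log^{0.99}n)$ bits of memory or $n^{\Omega(\log\log n)}$ examples.
\end{theorem}

For the same $k$ and $\epsilon$, Corollary~\ref{cor:dl} gives an improper learner with $O(n^\delta)$ bits and polynomially many examples.

\section{Discussion and Open Questions}
For short decision lists, the extension to an unknown distribution that \cite{MT17} asked about is possible with memory far below the length of one example, provided the learner may be improper.

Two limitations remain.
First, we do not reach $\poly(k,\log n)$ bits. The exponent of the required precision is multiplied by $O(\log k)$ at each stage, which limits the number of stages. We do not know whether $\poly(k,\log n)$ bits and polynomially many examples suffice.
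Second, the exhaustive searches take time exponential in the circuit size, so the result does not give a polynomial-time algorithm for Blum's problem.
It would also be interesting to know whether halfspaces with $k$ nonzero weights of arbitrary size can be learned within the bounds of Corollary~\ref{cor:dl}.

\appendix
\section{Outline}
Section~\ref{apx:isolate} proves Claim~\ref{clm:cover} and Lemma~\ref{lem:stage}.
Section~\ref{apx:correct} analyzes the weak learner and proves Theorem~\ref{thm:main}.
Section~\ref{apx:proper} proves Theorem~\ref{thm:proper}.

\section{Isolating a rule}\label{apx:isolate}

\subsection{The local search finds a cover}
\begin{proof}[Proof of Claim~\ref{clm:cover}]
The potential $\Psi$ starts at $0$ and never exceeds $1$, so there are at most $2/\kappa$ moves.
Each move adds at most $s_{j-1}+3\le4s_{j-1}$ nodes.
The output therefore has at most $1+8s_{j-1}/\kappa\le s_j/(4k)$ nodes.

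Write $\tau=\tau_t$, and let $Z\in\cC_{j-1}$ and $v\in R_j$.
When the search stops, neither move increases $\Psi$ by more than $\kappa/2$. Hence
\begin{align*}
\tau\hat D(Z\cap A)-\hat D(Z\cap A\cap u)&\le\kappa/2,\\
\hat D\big((Z\cap v\cap u)\setminus A\big)-\tau\hat D\big((Z\cap v)\setminus A\big)&\le\kappa/2 .
\end{align*}
All four sets belong to $\cC(K_j\cup\{u\},s_j)$.
If the snapshot is accurate, both inequalities hold for $D$ with $\kappa$ on the right.
The first then gives (C1) and the second gives (C2).
\end{proof}

\subsection{Refining a focus}
\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Write $\sigma=\sigma_t$ and $\tau=\sigma^2$, and put
\[
\mu_p=\sigma^{3p}D(Y)\quad(0\le p\le h),\qquad \theta=\sigma\mu_h .
\]
We have $\sigma\le1/(12k)$ and $\kappa\le\eta_{t-1}D(Y)=\tau\theta$.
For a set $Z$ and an integer $c$, let
\[
M(Z,c)=\max\{D(Z\cap u_i): i\in S,\ i\le c\},
\]
where the maximum of the empty set is $0$.

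\textit{The binary search.}
We run $h$ rounds of a procedure that is used only in the proof, and that may stop early.
After $p$ rounds it holds a set $Z\subseteq Y$ and integers $a<a'$ with
\begin{equation}\label{eq:inv}
a'-a=2^{h-p},\qquad M(Z,a)\le\theta,\qquad M(Z,a')\ge\mu_p .
\end{equation}
It uses the sampling levels of stage $t$ in increasing order, and maintains $Z\in\cC_{j-1}$, where $j$ is the first unused level.
Initially $Z=Y$, $a=0$ and $a'=2^h$.
Then (\ref{eq:inv}) holds because $Y\subseteq u_{\max S}$ and $\max S\le2^h$.

In round $p+1$, let $c=(a+a')/2$.
If $M(Z,c)\ge\mu_{p+1}$, set $a':=c$, and the round is over.
Otherwise, repeat the following \emph{cut} as long as $M:=M(Z,c)>\theta$.
\begin{quote}
Take the first unused level $j$.
If some $i\in S$ with $i\le c$ satisfies
\begin{equation}\label{eq:stop}
D\big((Z\cap u_i)\setminus A_{i,j}\big)>\sigma M,
\end{equation}
stop the whole procedure.
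If not, replace $Z$ by $Z\setminus\bigcup_{i\in S,\,i\le c}A_{i,j}$.
\end{quote}
After a cut, $Z$ has at most $s_{j-1}+k(s_j/(4k)+1)\le s_j$ nodes, so $Z\in\cC_j$.
Since (\ref{eq:stop}) failed for every $i$, the new value of $M(Z,c)$ is at most $\sigma M$.
This value starts below $\mu_{p+1}\le\sigma^3D(Y)$, and $\theta=\sigma^{3h+1}D(Y)$, so a round uses at most $3h$ levels.
The $3h^2$ sampling levels therefore suffice for all rounds.

By (C1), a cut removes probability at most $k(M+\kappa)/\tau\le2kM/\tau$ from $Z$.
As $M$ decreases geometrically, the whole round removes at most
\[
4k\mu_{p+1}/\tau=4k\sigma\mu_p\le\mu_p/3 .
\]
When the cuts end, we thus have $M(Z,c)\le\theta$ and $M(Z,a')\ge2\mu_p/3\ge\mu_{p+1}$.
Setting $a:=c$ restores (\ref{eq:inv}).

\textbf{Case 1:} the procedure stops at (\ref{eq:stop}).
With the values of $Z,M,i,j$ at that moment, let
\[
Y'=(Z\cap u_i)\setminus A_{i,j},\qquad
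S'=\{i\}\cup\{l\in S: l<i,\ \gain_j(u_i,A_{i,j},u_l)>2\kappa\}.
\]
Then $D(Y')>\sigma M>\sigma\theta$.
Take $l\in S\setminus S'$ with $l<i$.
Since $Z\in\cC_{j-1}$, it is one of the sets in the maximum (\ref{eq:gain}).
Also $D(Z\cap u_l)\le M$ and $\kappa\le\tau M$. Hence
\[
D(Y'\cap u_l)\le\tau D(Z\cap u_l)+2\kappa\le3\tau M\le3\sigma D(Y')=\eta_tD(Y').
\]

\textbf{Case 2:} all $h$ rounds are completed.
Now $a'=a+1$ and $M(Z,a)\le\theta<\mu_h\le M(Z,a')$.
So $a'\in S$ and $D(Z\cap u_{a'})\ge\mu_h$.
Let $i=a'$, $Y'=Z\cap u_i$ and $S'=\{i\}$, and let $j$ be any sampling level of the stage.
For $l\in S$ with $l<i$,
\[
D(Y'\cap u_l)\le\theta=\sigma\mu_h\le\eta_tD(Y').
\]

In both cases $Y'\subseteq Y\cap u_i$ and $D(Y')\ge\sigma\theta\ge\eta_{t-1}D(Y)$.
It remains to consider indices $l<i$ with $l\notin S$. For these, the old focus gives
\[
D(Y'\cap u_l)\le\eta_{t-1}D(Y)=\sigma^2\theta\le\sigma D(Y')\le\eta_tD(Y').
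\]
Thus $(Y',S')$ is an $\eta_t$-focus.
The set $Y'$ has a circuit over $K_{tJ-1}\cup\{u_i\}$ with at most $2s_{tJ-1}+3\le s_{tJ}$ nodes, which completes item 2.
Items 1 and 3 hold by the choice of $S'$.
\end{proof}

\section{Correctness proof for the algorithm}\label{apx:correct}

\subsection{The weak learner}
\begin{claim}\label{clm:weak}
For every distribution $D$, every $k$-list $f$ and every $0<\zeta<1$, with probability at least $1-\zeta$ Algorithm~\ref{alg:weak} returns a function $g$ with $\E[fg]\ge\kappa/4$.
\end{claim}
\begin{proof}
If the snapshot in Line~\ref{line:final} is accurate, any function returned from it has correlation at least $3\kappa/8-\kappa/8=\kappa/4$.
There are at most $r\Gamma$ such snapshots, so all are accurate except with probability $r\Gamma\beta\le\zeta/2$.
By the choice of $\Gamma$, it suffices to show that a single attempt returns some function with probability at least $(2NJ)^{-r}$.
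For this purpose we may let the attempt keep running after it has found one.

\textit{The invariant.}
Given the outcome of the first $t$ stages, let $w_t(v)$ be the probability that fresh runs of Test$_1(v),\dots,$ Test$_t(v)$ all accept.
Put $W_t=\sum_{v\in\cF}w_t(v)$.
Call the attempt \emph{good after stage $t$} if it has not been abandoned and there is an $\eta_t$-focus $(Y,S)$ such that
\begin{enumerate}
\item[(a)] $Y\in\cC_{tJ}$ and $D(Y)\ge\eta_0\cdots\eta_{t-1}$;
\item[(b)] $w_t(u_l)\ge(1-\beta)^t$ for every $l\in S\setminus\{\max S\}$;
\item[(c)] $W_t\le(2\phi)^tN$.
\end{enumerate}
The attempt is good after stage $0$, with $Y=\cX$ and $S=\{1,\dots,k\}$.
If $|S|\ge2$, then (b) gives $W_t\ge(1-\beta)^r\ge1/2$.
Since $(2\phi)^rN\le1/4$, this forces $t<r$.

Suppose that the attempt is good after stage $t-1$, with $|S|\ge2$, and condition on its history.
We show that with probability at least $1/(2NJ)$ it is good after stage $t$ and the snapshot in Line~\ref{line:final} of that stage is accurate.

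\textit{The draws.}
A trial of Draw$_t$ succeeds with probability $W_{t-1}/N\ge1/(2N)$.
So a call reaches its limit on trials with probability at most $\beta/q$, and the stage is abandoned with probability at most $J\beta$.
Without that limit, the calls would return independent features with distribution $w_{t-1}/W_{t-1}$. We analyze these unlimited calls.

\textit{Few features have a large gain.}
Fix a sampling level $j$ and condition on $K_{j-1}$.
For each $u\in\cF$ and $A\in\cC(\cF,s)$, the set
\[
B_j(u,A)=\{v\in\cF:\gain_j(u,A,v)>\kappa\}
\]
is determined before $R_j$ is drawn.
If its $w_{t-1}$-weight exceeds $\phi W_{t-1}$, then $R_j$ misses it with probability at most $e^{-\phi q}$.
By a union bound over $u$, $A$ and $j$, every such set is hit, except with probability $J\beta$.
In that event, (C2) implies that
\begin{equation}\label{eq:rare}
\sum_{v\in B_j(u,A)}w_{t-1}(v)\le\phi W_{t-1}\qquad\text{whenever $A$ is a level-$j$ cover of $u$.}
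\end{equation}

\textit{The guess.}
Imagine that Cover$(u,j)$ is run on independent examples for every pair $(u,j)$ before Line~\ref{line:guess}, and that the algorithm then uses the run for the pair it guesses.
This does not change the distribution of its state.
By Claim~\ref{clm:cover}, except with probability $kJ\beta$, the outputs $A_{i,j}$ for all the features $u_i$ with $i\in S$ are covers.
By (a), $\eta_{t-1}D(Y)\ge\kappa$.
Lemma~\ref{lem:stage} therefore provides $i$, $j$ and $(Y',S')$.
With probability at least $1/(NJ)$ the algorithm guesses $(u_i,j)$. Suppose that it does.

\textit{The invariant is restored.}
Item 2 of the lemma gives (a).
When the snapshot of Test$_t(v)$ is accurate, the test computes $\gain_j(u_i,A_{i,j},v)$ to within $\kappa/4$.
So it accepts with probability at least $1-\beta$ if the gain exceeds $2\kappa$, and with probability at most $\beta$ if the gain is at most $\kappa$.
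Every $l\in S'\setminus\{i\}$ belongs to $S\setminus\{\max S\}$, so item 3 gives (b).
By (\ref{eq:rare}), $W_t\le(\phi+\beta)W_{t-1}\le2\phi W_{t-1}$, which gives (c).

Including the accuracy of the snapshot in Line~\ref{line:final}, the stage succeeds with probability at least
\[
\big(1-(k+2)J\beta\big)\cdot\frac1{NJ}\cdot(1-\beta)\ge\frac1{2NJ}.
\]

\textit{Conclusion.}
With probability at least $(2NJ)^{-r}$, the attempt reaches a stage $t\le r$ after which it is good with $|S|=1$, and whose last snapshot is accurate.
Since $\eta_t\le1/(4k)$, (\ref{eq:bias}) and (a) give a set $Y\in\cC_{tJ}$ and a sign $y$ with $y\,\E[f\one_Y]\ge\kappa/2$.
Its empirical correlation is at least $3\kappa/8$, so the attempt returns a function.
\end{proof}

\begin{claim}\label{clm:resources}
Let $\lambda=\log(N/\zeta)$. Algorithm~\ref{alg:weak} uses $N^{1/r}L^{O(1)}\lambda^2$ bits of memory and at most $N^{r+2}L^{O(1)}\lambda^4$ examples. Moreover, $s\le L$ and $1/\kappa\le L$.
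\end{claim}
\begin{proof}
\textit{Size of the parameters.}
We have $\log(1/\eta_r)\le3h$ and $\log(1/\eta_{t-1})\le12h\log(1/\eta_t)$.
Hence $\log(1/\kappa)\le6h(12h)^r$ and $\log\lceil40k/\kappa\rceil\le(12h)^{r+1}$.
Since $J\le4h^2$, this gives $s\le L$.
Each of $1/\kappa$, $k$, $r$ and $(2J)^r$ is at most $s$.
It follows that $\log(1/\beta)$ and $m_0$ are at most $L^{O(1)}\lambda$, that $q\le N^{1/r}L^{O(1)}\lambda$, and that $\Gamma\le N^rL^{O(1)}\lambda$.

\textit{Number of memory bits.}
The state holds the names of at most $rJq$ features, one snapshot of at most $m_0(rJq+3)$ bits, $O(r)$ circuits of $O(s\log(Ns))$ bits each, and the loop counters.

\textit{Number of examples.}
An attempt makes at most $rJq$ calls to Draw.
Each call has $O(N\log(q/\beta))$ trials, and each trial takes at most $r$ snapshots.
The attempt takes at most $2r$ further snapshots.
Multiplying by $m_0\Gamma$ gives $N^{r+1+1/r}L^{O(1)}\lambda^4$.
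\end{proof}

\subsection{Boosting}
We use a standard form of boosting by filtering. The details are included to account for the memory.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
\gamma=\frac\kappa4,\qquad\alpha=\frac\gamma4,\qquad T=\Big\lceil\frac{16}{\gamma^2}\ln\frac2\epsilon\Big\rceil,\qquad H=\frac{2T}\epsilon,\qquad\zeta=\frac1{100T}.
\]
Let $m_1$ be the bound on the number of examples in Claim~\ref{clm:resources}.

\textit{Description of the algorithm.}
We store functions $g_1,\dots,g_T:\cX\to\{-1,0,1\}$.
They define weights by $\omega_0=1$ and
\[
\omega'_p=(1+\alpha\gamma)(1-\alpha fg_p)\,\omega_{p-1},\qquad \omega_p=\omega'_p\cdot\one[\omega'_p\le H].
\]
The weight of a labeled example can be computed from the stored functions.
In round $p$, a filter keeps each example $x$ with probability $\omega_{p-1}(x)/H$.

First estimate $\E\,\omega_{p-1}$ as $H$ times the fraction kept among $\lceil6400HT\rceil$ examples.
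If the estimate is at most $3/8$, set $g_p=0$.
Otherwise, run Algorithm~\ref{alg:weak} on fresh examples kept by the filter, and let $g_p$ be its output.
Give up if this run returns nothing or reads more than $400THm_1$ examples.
The final hypothesis is the sign of $\sum_pg_p$.

\textit{The weights have mean at most one.}
Suppose that $\E\,\omega_{p-1}\le1$.
The estimate has variance at most $1/(6400T)$, so by Chebyshev's inequality it is within $1/8$ of the truth, except with probability $\zeta$.
If it is at most $3/8$, then $\E\,\omega_{p-1}\le1/2$ and $\E\,\omega'_p\le1$.

Otherwise $\E\,\omega_{p-1}\ge1/4$.
The filter then keeps an example with probability at least $1/(4H)$, so by Markov's inequality the run exceeds its budget with probability at most $\zeta$.
The kept examples are independent, have distribution proportional to $\omega_{p-1}D$, and are labeled by $f$.
By Claim~\ref{clm:weak}, except with probability $\zeta$, we have $\E[\omega_{p-1}fg_p]\ge\gamma\,\E\,\omega_{p-1}$.
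Hence $\E\,\omega'_p\le(1+\alpha\gamma)(1-\alpha\gamma)\le1$.

So with probability at least $1-3T\zeta\ge0.9$, all rounds finish and $\E\,\omega_p\le\E\,\omega'_p\le1$ for every $p$.

\textit{The error.}
By Markov's inequality, the points whose weight is ever truncated have probability at most $T/H=\epsilon/2$.
Let $x$ be any other point with $f(x)\sum_pg_p(x)\le0$.
We use $1+\alpha\gamma\ge e^{\alpha\gamma/2}$, and $1+z\ge e^{z-z^2}$ for $|z|\le1/2$. These give
\[
\omega_T(x)\ge\exp\big(T\alpha\gamma/2-T\alpha^2\big)=\exp(T\gamma^2/16)\ge2/\epsilon .
\]
Such points also have probability at most $\epsilon/2$. The error is therefore at most $\epsilon$.

\textit{Memory and examples.}
By Claim~\ref{clm:resources}, $T\le L^{O(1)}\log(1/\epsilon)$.
The state consists of $T$ circuits with at most $s$ nodes, one run of the weak learner, and counters.
The number of examples is $O(T^2Hm_1)$.
Substituting the bounds of Claim~\ref{clm:resources} completes the proof.
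\end{proof}

\section{Proper learners need superlinear memory}\label{apx:proper}
We use the following lower bound for sparse parities.

\begin{theorem}[\cite{KRT17}; see also \cite{GRT18}]\label{thm:parity}
Let $\ell\le n^{0.9}$ be sufficiently large, and let $I$ be a uniformly random $\ell$-subset of $\{1,\dots,n\}$.
Suppose that a branching program receives examples $(a,\bigoplus_{i\in I}a_i)$, with $a$ uniform in $\{0,1\}^n$, and outputs $I$ with probability at least $0.9$.
Then it uses $\Omega(n\ell^{0.99})$ bits of memory or $\ell^{\Omega(\ell)}$ examples.
\end{theorem}

The bound applies to randomized programs too, by fixing their best random choices.

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Let $\ell=\lfloor\log n\rfloor=k-1$.
Convert each parity example into $(a,1)$ if its parity is odd, and into $(0^n,-1)$ if it is even.
The converted examples are independent and identically distributed.
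They are labeled by the disjunction $\bigvee_{i\in I}x_i$, which is a $k$-list.
Run the proper learner on them, and suppose that it outputs a $k$-list $g$ with error at most $1/(4n)$.
Let $I'$ be the set of attributes that appear in $g$, so that $|I'|\le\ell$.

The point $0^n$ has probability $1/2$, so $g(0^n)=-1$.
Thus $g(a)=-1$ whenever $a$ vanishes on $I'$.
If $I\not\subseteq I'$, a uniform $a$ vanishes on $I'$ and has odd parity on $I$ with probability $2^{-|I'|-1}\ge1/(2n)$.
The list $g$ errs on all these examples, a contradiction.
Hence $I\subseteq I'$, and therefore $I'=I$.

The learner thus identifies $I$ with probability at least $0.9$, using no additional memory or examples.
Theorem~\ref{thm:parity} gives the result, since $\ell^{\Omega(\ell)}=n^{\Omega(\log\log n)}$.
\end{proof}

\end{document}
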